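\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Star}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\GF}[1]{\mathrm{GF}(#1)}

\title{A Short Proof for a Class of\\ Non-Linearly Solvable Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Connelly and Zeger proved that every integer $m\ge2$ is the least alphabet size
over which some network of capacity one is solvable. For composite $m$, their
network has no vector linear solution over any finite module, and its linear
capacity over finite fields is bounded away from one. We give a short,
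self-contained proof of this theorem. The network we use has $O(m^2\log m)$ nodes
and is defined without factoring $m$, and one dimension count gives all of the
limitations on linear codes. The same lemmas prove the theorem for the original
networks. They also yield, for each $m\ge2$, a network that is solvable exactly
over the alphabets of size at least $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

By a \textit{network} we mean a finite directed acyclic multigraph in which
\textit{sources} generate messages and \textit{receivers} demand some of them. An
\textit{alphabet} is a finite set $\A$ with $|\A|\ge2$. In a \textit{$(k,n)$ code}
over $\A$, the messages range independently over $\A^k$, each edge carries an
element of $\A^n$ computed from what is available at its tail, and each receiver
computes estimates of its demands from what is available to it. The code is a
\textit{solution} if the estimates are always right. When $\A$ is a module over a
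ring $R$, the code is \textit{linear} if all of these computations are given by
matrices over $R$. Linear codes over finite fields and rings are special cases.

A network is \textit{solvable} over $\A$ if it has a $(1,1)$ solution over $\A$.
It is \textit{scalar linear solvable}, \textit{vector linear solvable}, or
\textit{asymptotically linear solvable} over $\A$ if it has a linear solution with,
respectively, $k=n=1$, $k=n$, or $k/n>1-\epsilon$ for any prescribed $\epsilon>0$.
The \textit{capacity} is the supremum of $k/n$ over all solutions, and the
\textit{linear capacity} over $\A$ is the supremum over the linear solutions over
$\A$.

\subsection{Previous work}

Dougherty, Freiling, and Zeger \cite{DFZ05} found a network that is solvable over
an alphabet of size $4$ but has no vector linear solution over any module.
Connelly and Zeger \cite[Theorems 6.2 and 6.9]{CZ} obtained such a network
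$\Net_4(m)$ for every composite $m$, with $m$ as the least size over which it is
solvable. It combines members of three families, selected according to the prime
factorization of $m$. For each family they give separate arguments for
solvability, for linear solvability over modules, and for linear capacity over
fields.

The three families share a building block whose $(1,1)$ solutions come from
Abelian groups. This fact is due to Dougherty, Freiling, and Zeger \cite{DFZ06} for
three messages (see also Li \cite{Li}) and to Yuan and Kan \cite{YK} in general,
and it is quoted without proof in \cite{CZ}.

Connelly and Zeger \cite{CZcap} later showed that rates attained linearly over a
module are also attained linearly over a suitable field. Blasiak, Kleinberg, and
Lubetzky \cite{BKL}, Dougherty, Freiling, and Zeger \cite{DFZ13}, and Das and Rai
\cite{DR} bounded linear rates using rank inequalities that depend on the
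characteristic. Pe\~na-Macias and Saenz Lesmes \cite{PS} recently gave a common
derivation of such inequalities for the one-block networks of \cite{CZ}.

\subsection{Our contributions}

Theorem~\ref{thm:main} establishes the theorem of Connelly and Zeger with a simpler
network $\Net(m)$. The simplification has two main sources.

First, we exclude small alphabets one size at a time. For each $q\ge2$, enough
copies of one block sharing a message form a network $\UU(q)$ that is solvable over
$\A$ exactly when $|\A|$ does not divide $q$. The networks
$\UU(2),\dots,\UU(m-1)$ therefore exclude precisely the sizes below $m$, which
answers the first part of Open Question~2 of \cite{CZ}. For composite $m$ they also
defeat linear codes in every characteristic dividing $m$, and one more block
defeats the other characteristics. Prime powers need no separate treatment.

Second, every limitation on linear codes, exact or asymptotic, over a field or a
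module, comes from comparing the numbers of equations and unknowns in one linear
system (Lemma~\ref{lem:linear}).

The blocks, and the idea of sending differently permuted copies of a message
through several of them, are taken from \cite{CZ}. The permutations in
Lemma~\ref{lem:code} are a binary variant of those in \cite[Lemma 4.2]{CZ}. The
group structure in Lemma~\ref{lem:group} is that of \cite{DFZ06,YK}, and
Lemma~\ref{lem:module} is a form of the reduction in \cite{CZcap}; we give short
proofs of both. The dimension count is related to the codimension estimates of
\cite{BKL,DFZ13,PS}. We assume only linear algebra and the theorems of Lagrange and
Cauchy on finite groups.

Section~\ref{sec:star} states the lemmas about blocks, and Section~\ref{sec:main}
deduces the theorem. Section~\ref{sec:orig}, on which nothing else depends, deduces
it for $\Net_4(m)$ itself. The lemmas are proved in the Appendix. Our numerical
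bounds on linear capacity are weaker than those computed in \cite{CZ} for the
component networks, some of which are exact. The main theorem of \cite{CZ} asserts
only a positive gap, and we do not reprove those finer values.

\subsection{Preliminaries}

A disjoint union of networks, written with $\cup$, has a $(k,n)$ solution over $\A$
exactly when each component has one, and likewise for linear solutions. We identify
the ring $\Z_s$ with $\{0,1,\dots,s-1\}$. The next lemma is all that we need about
modules.

\begin{lemma}\label{lem:module}
Suppose a network has a $(k,n)$ linear solution over a module alphabet $G$, and let
$p$ be a prime dividing $|G|$. Then it has a $(dk,dn)$ linear solution over
$\GF{p}$ for some $d\ge1$.
\end{lemma}

\section{The network $\Star(B_1,\dots,B_w)$}\label{sec:star}

Let $r\ge2$. A \textit{block} on the messages $x_0,\dots,x_r$, each generated by its
own source, consists of the following.
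\begin{itemize}
\itemsep0em
\item An edge $u\to v$, carrying $e$, where $u$ is fed by all $r+1$ sources.
\item For $i=0,\dots,r$, an edge $u_i\to v_i$, carrying $e_i$, where $u_i$ is fed by
all of the sources except that of $x_i$.
\item For $i=0,\dots,r$, a receiver $R_i$ that is fed by $v$ and $v_i$ and demands
$x_i$.
\end{itemize}
Some of the $e_i$ are designated as \textit{outputs}. For each $q\ge2$ we use two
kinds of blocks:
\begin{align*}
F(q)&:\quad r=q, && \text{with outputs } e_0,e_1,\dots,e_q;\\
C(q)&:\quad r=q+1, && \text{with outputs } e_1,\dots,e_{q+1}.
\end{align*}

Given such blocks $B_1,\dots,B_w$, form $\Star(B_1,\dots,B_w)$ by letting one message
$z$ serve as $x_0$ in all of them. Every other message is \textit{private} to its
block. One further receiver $R_z$ demands $z$ and is fed by $v_i$ for every output
$e_i$ of every block.

In any code, $e$ is a function of the messages of its block, and $e_i$ is a function
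of those other than $x_i$. The estimate at $R_i$ is a function of $(e,e_i)$, and the
estimate at $R_z$ is a function of the outputs. In a linear code, all of these
functions are linear.

\subsection{Solvability conditions of $\Star(B_1,\dots,B_w)$}

The first lemma constructs solutions. Each block reveals a residue of a permuted
copy of $z$, and enough residues determine $z$.

\begin{lemma}\label{lem:code}
Let $s\ge2$. Put $t_l=s/\gcd(q,s)$ if $B_l=F(q)$, and $t_l=\gcd(q,s)$ if $B_l=C(q)$.
The following hold for $\Star(B_1,\dots,B_w)$.
\begin{itemize}
\itemsep0em
\item[(a)] For any permutations $\pi_1,\dots,\pi_w$ of $\Z_s$, some $(1,1)$ code over
$\Z_s$ satisfies all receivers inside the blocks and lets $R_z$ compute
$\pi_l(z)\bmod t_l$ for every $l$.
\item[(b)] If some $t_l$ equals $s$, the network is scalar linear solvable over
$\Z_s$.
\item[(c)] If $t_1=\dots=t_w=t\ge2$ and $s/t\le2^{w-1}$, the network is solvable over
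$\Z_s$.
\end{itemize}
\end{lemma}

The second lemma goes in the other direction. The set $K_l$ in its statement
consists of values of $z$ that the outputs of $B_l$ can fail to distinguish from $0$.

\begin{lemma}\label{lem:group}
Suppose $\Star(B_1,\dots,B_w)$ is solvable over $\A$, and fix a symbol $0\in\A$.
There are Abelian groups $G_1,\dots,G_w$ on the set $\A$, all with identity $0$, such
that $K_1\cap\dots\cap K_w=\{0\}$, where
\[
K_l=\begin{cases}
\{a\in G_l: qa=0\} & \text{if } B_l=F(q),\\
\{qb: b\in G_l\} & \text{if } B_l=C(q).
\end{cases}
\]
\end{lemma}

\subsection{Capacity and linear capacity of $\Star(B_1,\dots,B_w)$}

We say that a prime $p$ \textit{obstructs} $F(q)$ if $p\mid q$, and that it
\textit{obstructs} $C(q)$ if $p\nmid q$.

\begin{lemma}\label{lem:linear}
Every $(k,n)$ solution of $\Star(B_1,\dots,B_w)$ has $k\le n$. If the solution is
linear over a module alphabet $G$, and some prime divisor of $|G|$ obstructs all of
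the blocks, then
\[
\frac kn\le 1-\frac1{c+1},\qquad\text{where } c=\sum_{l=1}^w(3r_l+2)
\]
and $r_l$ is the number of private messages of $B_l$.
\end{lemma}

\section{The network $\Net(m)$}\label{sec:main}

For $q\ge2$, let $\UU(q)=\Star(F(q),\dots,F(q))$, with $1+\lceil\log_2q\rceil$
blocks. For $m\ge2$, define
\[
\Net(m)=\Star(C(m))\ \cup\bigcup_{2\le q<m}\UU(q).
\]

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
\itemsep0em
\item $\Net(m)$ is solvable over an alphabet of size $m$ and over no smaller
alphabet.
\item If $m$ is prime, then $\Net(m)$ is scalar linear solvable over $\GF{m}$.
\item The capacity of $\Net(m)$ is $1$.
\item If $m$ is composite, there is an $\epsilon_m>0$ such that the linear capacity
of $\Net(m)$ is at most $1-\epsilon_m$ over every module alphabet, including every
finite field. Hence $\Net(m)$ is neither vector linear solvable nor asymptotically
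linear solvable over any such alphabet.
\end{enumerate}
\end{theorem}

The four parts are proved in the next three subsections.

\subsection{Solvability conditions of $\Net(m)$}

\begin{theorem}\label{thm:U}
For $q\ge2$, the network $\UU(q)$ is solvable over $\A$ if and only if $|\A|$ does
not divide $q$.
\end{theorem}
\begin{proof}
Let $s=|\A|$, and let $w$ be the number of blocks. If $s\nmid q$, then
$t=s/\gcd(q,s)\ge2$ and $s/t\le q\le2^{w-1}$, so Lemma~\ref{lem:code}(c) gives a
solution. If $s\mid q$, then by Lagrange's theorem every $K_l$ in
Lemma~\ref{lem:group} would be all of $\A$, so there is no solution.
\end{proof}

\begin{corollary}\label{cor:threshold}
For each $m\ge2$, there is a network that is solvable over $\A$ if and only if
$|\A|\ge m$.
\end{corollary}
\begin{proof}
For $m=2$ take a single edge. For $m>2$ take $\bigcup_{2\le q<m}\UU(q)$, and note
that an integer $s\ge2$ divides one of $2,\dots,m-1$ exactly when $s<m$.
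\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
The component $\Star(C(m))$ is solvable over $\Z_m$ by Lemma~\ref{lem:code}(b), and
the other components are by Theorem~\ref{thm:U}. If $|\A|<m$, then $\UU(|\A|)$ is a
component, and it is not solvable over $\A$.
\end{proof}

\begin{example}
Over $\Z_4$, each of the two blocks of $\UU(2)$ reveals the parity of its copy of
$z$. Let $\pi_1$ exchange $2$ and $3$, and let $\pi_2$ be the identity. For
$z=0,1,2,3$, the receiver $R_z$ obtains the distinct pairs $(0,0)$, $(1,1)$, $(1,0)$,
$(0,1)$.
\end{example}

\subsection{Linear solvability conditions of $\Net(m)$}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
If $m$ is prime, then $\gcd(q,m)=1$ for $2\le q<m$. So Lemma~\ref{lem:code}(b), with
$s=m$, applies to every component.
\end{proof}

\subsection{Capacity and linear capacity of $\Net(m)$}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 3 and 4]
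The capacity is at least $1$ by part 1 and at most $1$ by Lemma~\ref{lem:linear}.

Let $m$ be composite, let $G$ be a module alphabet, and choose a prime $p$ dividing
$|G|$. If $p\nmid m$, then Lemma~\ref{lem:linear} applies to $\Star(C(m))$, with
$c=3m+5$. If $p\mid m$, then $p\le m/2$, so $\UU(p)$ is a component, and the lemma
applies to it with $c=(3p+2)\lceil\log_2(2p)\rceil$. In both cases
$c\le(3m+5)\lceil\log_2m\rceil$, so we may take
\[
\epsilon_m=\frac1{(3m+5)\lceil\log_2m\rceil+1}. \qedhere
\]
\end{proof}

\subsection{Size of $\Net(m)$}

A block and its $r$ private sources have $4r+5$ nodes. So $\UU(q)$ has $O(q\log q)$
nodes, and $\Net(m)$ has $O(m^2\log m)$. For general $m$, the bound on the size of
$\Net_4(m)$ in \cite[Theorem 6.11]{CZ} is $m^{O(\log m/\log\log m)}$. The bounds given
there for square-free $m$ and for prime powers are smaller than ours.

\section{The network $\Net_4(m)$}\label{sec:orig}

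We now apply the same lemmas to the network of \cite{CZ}. Let
$m=\prod_ip_i^{\gamma_i}$ be the prime factorization of $m$, and put
$f=m/\prod_ip_i$. Let $\mu_j\ge0$ be the least integer with $p_j^{\mu_j}\ge f$, and
put $g_i=p_i^{\gamma_i-1}\prod_{j\ne i}p_j^{\mu_j}$. In our notation, $\Net_4(m)$ is
the disjoint union of
\begin{itemize}
\itemsep0em
\item[(i)] $\Star(F(q))$, for each prime $q<f$ with $q\nmid m$;
\item[(ii)] $\Star(C(p_i^{\gamma_i}),\dots,C(p_i^{\gamma_i}))$, with
$m/p_i^{\gamma_i}$ blocks, for each $i$;
\item[(iii)] $\Star(F(p_i),F(g_i))$, for each $i$ with $\gamma_i>1$.
\end{itemize}

\begin{theorem}\label{thm:orig}
For each $m\ge2$, all four parts of Theorem~\ref{thm:main} hold for $\Net_4(m)$, with
$\epsilon_m=1/(6m+1)$ in part 4.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:code} with $s=m$. Part (b) solves the components (i). Part (c)
solves the components (ii), where $s/t=w\le2^{w-1}$. In (iii) we have $t_1=m/p_i$ and
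$p_i\mid t_2$. Write $z=a+t_1b$ with $0\le a<t_1$ and $0\le b<p_i$, and use part (a)
with $\pi_1(z)=z$ and $\pi_2(z)=b+p_ia$. Then $R_z$ learns $a$ and $b$. Thus
$\Net_4(m)$ is solvable over $\Z_m$, and its capacity is $1$ by
Lemma~\ref{lem:linear}. For prime $m$ the network is just $\Star(C(m))$, which has a
scalar linear solution by part (b).

Suppose there is a solution over an alphabet of size $s<m$, and apply
Lemma~\ref{lem:group} to the components. Each $p_i$ divides $s$, since otherwise every
$K_l$ in (ii) would be the whole alphabet. So $s=h\prod_ip_i$ for an integer $h<f$. A
prime $q$ dividing $s$ but not $m$ would satisfy $q\le h<f$, and Cauchy's theorem
would give $K_1\ne\{0\}$ in (i). Hence $s=\prod_jp_j^{\alpha_j}$ with all
$\alpha_j\ge1$, and $p_j^{\alpha_j-1}\le h<f$ gives $\alpha_j\le\mu_j$. Since $s<m$,
we have $\alpha_i<\gamma_i$ for some $i$, and then $\gamma_i>1$ and $s\mid g_i$. In
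the corresponding component (iii), $K_2$ is the whole alphabet and $K_1\ne\{0\}$, a
contradiction.

Finally, let $m$ be composite, and let $p$ be a prime dividing the size of a module
alphabet. If some $p_i$ differs from $p$, apply Lemma~\ref{lem:linear} to (ii), where
$c=3m+5m/p_i^{\gamma_i}$. Otherwise $m=p^\gamma$ with $\gamma\ge2$, and we apply it to
(iii), where $c=3p+3m/p+4$. In both cases $c\le6m$.
\end{proof}

\section{Open Questions}

The arguments above do not settle the following.
\begin{enumerate}
\itemsep0em
\item Connelly and Zeger \cite{CZ} ask whether a network with no vector linear
solution over any module can be solvable over an alphabet of prime size. For prime
$s$, each $t_l$ in Lemma~\ref{lem:code} is $1$ or $s$, so our permutations are of no
help.
\item How few nodes can a network with the properties in Theorem~\ref{thm:main} have?
\end{enumerate}

\appendix
\section{Appendix: Proofs of Lemmas}

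\subsection{Proof of the Lemma in Section~\ref{sec:intro}}

\begin{proof}[Proof of Lemma~\ref{lem:module}]
The subgroup $H=\{g\in G:pg=0\}$ is a vector space over $\GF{p}$, of dimension $d\ge1$
by Cauchy's theorem. Each encoding or decoding function is an additive map
$G^a\to G^b$ for some $a$ and $b$. It therefore sends $H^a$ into $H^b$ and is
$\GF{p}$-linear on $H^a$. Restrict all messages to $H^k$, and identify $H$ with
$\GF{p}^d$.
\end{proof}

\subsection{Proofs of the Lemmas in Section~\ref{sec:star}}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
(a) In block $B_l$, put $y_0=\pi_l(z)$ and $y_j=x_j$ for $j\ge1$. Send
$e=\sum_jy_j$ and $e_i=\sum_{j\ne i}y_j$, and let all other edges forward what their
tails hold. Then $R_i$ recovers $x_i$ from $e-e_i=y_i$. The receiver $R_z$ can form
\begin{equation}\label{eq:sums}
\sum_{i=1}^{q}e_i-(q-1)e_0=qy_0\ \text{ in } F(q),
\qquad
\sum_{i=1}^{q+1}e_i=y_0+qe\ \text{ in } C(q).
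\end{equation}
In each case this element of $\Z_s$ determines $y_0\bmod t_l$.

(b) If $t_l=s$, then $q$ is a unit of $\Z_s$ in the first case of \eqref{eq:sums} and
is zero in the second. With identity permutations, the code is linear and
\eqref{eq:sums} recovers $z$ linearly.

(c) Write $z=a+tb$ with $0\le a<t$ and $0\le b<s/t$. Let $b_1,\dots,b_{w-1}$ be the
binary digits of $b$, and put $b_w=0$. Define
\[
\pi_l(z)=\bigl((a+b_l)\bmod t\bigr)+tb\qquad(l=1,\dots,w).
\]
For each $b$, this map shifts $a$ cyclically, so it is a permutation of $\Z_s$. By
(a), $R_z$ learns $(a+b_l)\bmod t$ for all $l$. The last of these is $a$, and since
$t\ge2$, the others then give the digits of $b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Fix a solution and a block $B_l$, and regard $e$ and the $e_i$ as functions of
$x=(x_0,\dots,x_r)\in\A^{r+1}$. When only $x_i$ varies, $e_i$ is constant and $R_i$
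still decodes $x_i$. So $e$ is injective, and hence bijective, in each argument. We
claim that
\begin{equation}\label{eq:iff}
\text{if } x_i=y_i,\text{ then}\qquad e(x)=e(y)\iff e_i(x)=e_i(y).
\end{equation}
Suppose $e_i(x)=e_i(y)$, and choose $y'$, equal to $y$ outside position $i$, with
$e(y')=e(x)$. The receiver $R_i$ cannot distinguish $y'$ from $x$, so $y'_i=x_i=y_i$.
Thus $y'=y$ and $e(y)=e(x)$. This shows that, with the $i$th message fixed, $e$ is a
function of $e_i$. That function is injective, because $e$ takes $|\A|$ values and
$e_i$ takes at most $|\A|$. This proves \eqref{eq:iff}.

Since $e_i$ ignores position $i$, \eqref{eq:iff} gives the following rule.
\begin{itemize}
\item[$(*)$] An equality $e(x)=e(y)$ stays true when an entry on which $x$ and $y$
agree is changed to the same new symbol in both.
\end{itemize}

Rename the values of $e$ so that $e(a,0,\dots,0)=a$ for all $a$. Then rename the
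values of each private message so that $e(x)=a$ whenever $x$ has $a$ in one position
and $0$ in all others. The values of $z$ are not renamed, so the other blocks are
unaffected. Define
\[
a+b=e(a,b,0,\dots,0).
\]
This operation has identity $0$. Consider two moves on $x$: exchanging an entry with
a zero entry, and replacing $(x_0,x_1)$ by $(x_0+x_1,0)$. Each move preserves $e$ when
the entries not involved are $0$, and so by $(*)$ it always preserves $e$. Alternating
the two moves collects all entries in position $0$, which gives
\[
e(x)=(\cdots((x_0+x_1)+x_2)+\cdots)+x_r.
\]
Now use $r\ge2$, and display only the first three entries, the rest being $0$. The
first move gives $a+b=e(a,b,0)=e(0,b,a)=b+a$. Applying $(*)$ to
$e(0,b,c)=e(0,b+c,0)$ gives $e(a,b,c)=e(a,b+c,0)$, that is, $(a+b)+c=a+(b+c)$.
Inverses exist because $b\mapsto a+b$ is bijective. So $G_l=(\A,+)$ is an Abelian
group. Setting $x_i$ to $0$ does not change $e_i$, so \eqref{eq:iff} shows that
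\begin{equation}\label{eq:zero}
\sum_{j\ne i}x_j=0\quad\Longrightarrow\quad e_i(x)=e_i(0,\dots,0).
\end{equation}

Finally, let $a\in K_1\cap\dots\cap K_w$, and take $z=a$. In a block $F(q)$, set all
private messages to $a$. In a block $C(q)$, write $a=qb$ in the group of that block
and set all private messages to $-b$. For every output, the sum in \eqref{eq:zero} is
$qa=0$ or $a-qb=0$, respectively. So $R_z$ receives what it receives when all messages
are $0$, and hence $a=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
In any block, $e_0$ does not depend on $z$ and $R_0$ decodes $z$. So $e$ is injective
in $z$, and $k\le n$.

Now let the solution be linear, and let $p$ be a prime divisor of $|G|$ that obstructs
all blocks. By Lemma~\ref{lem:module}, which preserves $k/n$, we may assume that the
alphabet is $\GF{p}$. Put $\delta=n-k$. Fix a block, and write its encoding of $e$ and
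its decodings as
\[
e=\sum_{j=0}^rM_jx_j,\qquad x_i=D_ie+E_ie_i,
\]
where each $M_j$ is $n\times k$ and each $D_i$ and $E_i$ is $k\times n$. Since $e_i$
does not involve $x_i$,
\begin{equation}\label{eq:decode}
D_iM_i=I_k,\qquad E_ie_i=-D_i\sum_{j\ne i}M_jx_j .
\end{equation}
By the first identity, every $M_i$ is injective and $\dim\ker D_i=\delta$. By the
second, for $j\ne i$ the image of $E_i$ contains the image of $D_iM_j$, which has
dimension at least $k-\delta$. Therefore $\dim\ker E_i\le2\delta$.

Put $\lambda=1$ if the block is $F(q)$, and $\lambda=-1/q$ if it is $C(q)$ (where
$p\nmid q$). Impose on the messages the $rn$ scalar equations
\begin{equation}\label{eq:align}
M_jx_j=\lambda M_0z\qquad(j=1,\dots,r).
\end{equation}
For each output $e_i$, the sum in \eqref{eq:decode} then equals $qM_0z=0$ in $F(q)$
(where $p\mid q$), and $(1+q\lambda)M_0z=0$ in $C(q)$. Hence $e_i\in\ker E_i$, and at
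most $2\delta$ further linear equations force $e_i=0$. There are at most $r+1$
outputs, so the number of equations for this block is at most
\[
rn+2(r+1)\delta=rk+(3r+2)\delta .
\]

Doing this in every block gives a homogeneous system of at most
$k\sum_lr_l+c\delta$ equations in the $k\sum_lr_l+k$ coordinates of the messages. For
any solution of the system, all outputs vanish, so the decoding at $R_z$ gives $z=0$.
Then \eqref{eq:align} and the injectivity of the $M_j$ show that all private messages
vanish. A homogeneous system with only the zero solution has at least as many
equations as unknowns. Thus $k\le c\delta=c(n-k)$, that is, $k/n\le c/(c+1)$.
\end{proof}

\end{document}
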